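\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\Core}{Core}

\begin{document}

\title{Stability in Combinatorial Markets via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combinatorial market, what a coalition can achieve depends on the pricing rules and on which agents may pass money to each other. Grosz \& Vanoli \cite{GV} showed that many of the resulting cores nevertheless coincide. We give a short, self-contained proof of their theorem. One least-squares choice of payments replaces their iterated maximum-flow construction and their chain of equivalences between markets. It shows that the core equals the classical transferable-utility core if prices are fully personalized, if prices are personalized for buyers and the sellers can pool their money, or if both sides can pool their money.

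The original theorem is phrased in terms of a join of two partitions, and our conditions cover all pairs for which \cite{GV} considers this join. If the join is taken for arbitrary pairs, the statement can fail. We determine exactly when it does, and prove it in all other cases.
\end{abstract}

\section{Introduction}

A basic question about markets for indivisible goods is whether prices alone can divide the gains from trade in a way that no coalition objects to. In the assignment market of Shapley \& Shubik \cite{SS}, every core payoff is reached by payments between trading partners. In a combinatorial market, agents trade bundles with several partners, and the answer depends on the prices that are allowed.

Bikhchandani \& Ostroy \cite{BO} distinguish four orders of such markets, ranging from common item prices to separate bundle prices for each buyer-seller pair. Bichler \& Waldherr \cite{BW} add a fifth, in which each agent settles a personal price with a clearinghouse. They show that its pricing equilibria fill out the core whenever the core is non-empty. In the related setting of matching with multiple partners, Bir\'o et al.\ \cite{BKPW} show that every core vector can be split along the edges of an optimal matching.

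Grosz \& Vanoli \cite{GV} add two kinds of transfers to an economy $\E$ of order $h$. Side payments are made inside the market, within the blocks of a partition $\T^r$ given by one of five schemes $r$. Afterwards, utility may be transferred within the blocks of an arbitrary partition $\T$. The stable payoff vectors form the $\T$-core $\CC^\T(\E_h^r)$ (see Section~\ref{sec:prelims}). Their main result on stability \cite[Theorem~1.3]{GV} says that this set is the same for all $h$, $r$ and $\T$ with
\begin{equation}\label{eq:join}
 h\in\{4,5\},\qquad\text{or}\qquad h=3\ \text{ and }\ \T\vee\T^r\succeq\T^{\mathrm{sell}},\qquad\text{or}\qquad \T\vee\T^r\succeq\T^{\mathrm{sep}}.
\end{equation}
Here $\succeq$ means ``at least as coarse as''. They consider the join $\vee$ only for comparable partitions and for the pair $\T^{\mathrm{buy}},\T^{\mathrm{sell}}$ \cite[footnote~1]{GV}.

Their proof, the only one we know of, has three stages. It converts utility transfers into side payments (Lemma~2.6 there), and it establishes payoff equivalences between markets (Lemmas~3.13, 3.15 and~3.16). It then removes side payments from stable outcomes and from deviations, separately for orders five and four (Lemmas~4.3 to~4.6). In order four, the payments are rerouted one at a time by maximum flows, and a strongly connected component of the residual graph is analyzed when this fails.

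\subsubsection*{Our Contributions.}

We compare every market with one fixed set. Let $w(C)$ be the largest social welfare that a coalition $C$ of the set $N$ of agents can generate alone, write $\rho(C)=\sum_{k\in C}\rho_k$, and let
\[
 \Core(w)=\{\rho\in\R^N:\ \rho(N)=w(N),\ \ \rho(C)\ge w(C)\text{ for all }C\subseteq N\}.
\]
Call a side of the market, that is, the set of buyers or the set of sellers, \emph{pooled} if it lies in a single block of $\T$ or in a single block of $\T^r$.

\begin{theorem}\label{thm:main}
Let $\E$ be an economy, $r$ a side-payment scheme and $\T$ an arbitrary partition of the agents. Then $\CC^\T(\E_h^r)=\Core(w)$ in each of the following cases:
\begin{itemize}
 \item[(a)] $h\in\{4,5\}$;
 \item[(b)] $h=3$ and the sellers are pooled;
 \item[(c)] $h\in\{1,2\}$ and both sides are pooled.
\end{itemize}
\end{theorem}

This contains \cite[Theorem~1.3]{GV} under that paper's convention on joins. Indeed, for comparable partitions and for the pair $\T^{\mathrm{buy}},\T^{\mathrm{sell}}$, each block of the join is a block of one of the two partitions. A side that lies in a block of the join is then pooled, so \eqref{eq:join} gives (a), (b) or (c).

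The proof consists of two lemmas and relies on no outside result. Lemma~\ref{lem:average} shows that each of these markets can imitate direct trade without side payments. Lemma~\ref{lem:squares} takes a target payoff vector and chooses the payments of a direct trade that come closest to it in Euclidean distance. Either the target is met, or the agents who exceed their targets can leave and still exceed them. This one alternative both realizes core vectors and produces deviations.

Minimizing the Euclidean norm of a surplus vector and inspecting its level sets is a known device. We take it from the balanced flows of Devanur et al.\ \cite{DPSV} (see also \cite{DM}) and the minimum-norm bases of Fujishige \cite{Fuj}. The alternative it yields is a relative of Gale's supply-demand theorem \cite{Gale}. Two smaller steps are adapted from \cite{GV}: averaging prices (Lemmas~3.13 and~3.16 there) and cancelling unpaid deliveries (Lemma~4.5 there).

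Since \cite[Theorem~1.3]{GV} speaks of an arbitrary $\T$, one may also read \eqref{eq:join} with the join of the full partition lattice. Under this wider reading the statement is false, already for five agents. Our second result settles every additional case.

\begin{theorem}\label{thm:joins}
Fix the buyers, the sellers, $h$, $r$ and $\T$. Suppose that \eqref{eq:join} holds for the join in the lattice of all partitions, but none of (a), (b), (c) does. If $\T$ has two blocks, then $\CC^\T(\E_h^r)=\Core(w)$ for every economy on these agents. Otherwise, there is an economy on these agents in which $\CC^\T(\E_h^r)$ contains a vector outside $\Core(w)=\CC^\T(\E_4^r)$.
\end{theorem}

We prove Theorem~\ref{thm:joins} in Appendix~\ref{app:joins}. The other two theorems of \cite{GV} are not needed for our argument, but Appendix~\ref{app:other} gives brief proofs of them as well.

\section{Preliminaries}\label{sec:prelims}

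We recall the model of \cite{GV}. An \emph{economy} $\E$ has a finite set $N$ of agents, divided into buyers $I$ and sellers $J$, and finitely many types of items. A bundle $\omega$ is a vector of non-negative integer item counts, and $|\omega|$ is its number of units. Seller $j$ owns a bundle $\Omega_j$. Each agent $k$ has a non-decreasing valuation $v_k$ on bundles, with $v_k(0)=0$.

In orders $h\le4$, an \emph{allocation} lists the bundle $s_{ij}$ that buyer $i$ requests from seller $j$ and the bundle $z_{ij}$ that $j$ offers to $i$. The cumulative bundles are $s_i=\sum_j s_{ij}$ and $z_j=\sum_i z_{ij}\le\Omega_j$. Given price functions $p_{ij}$, buyer $i$ pays $p_i=\sum_jp_{ij}(s_{ij})$ and seller $j$ receives $p_j=\sum_ip_{ij}(z_{ij})$. Order five has only cumulative bundles and cumulative prices. In every order, prices are non-negative, the empty bundle has price zero, and the budget is balanced: $\sum_ip_i=\sum_jp_j$. The remaining rules are as follows.

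\begin{center}\small
\begin{tabular}{c|l|l}
 $h$ & Allocations & Prices\\ \hline
 1 & $\sum_is_i=\sum_jz_j$ & $p_{ij}$ linear, independent of $i,j$\\
 2 & each bundle requested as often as offered & $p_{ij}$ independent of $i,j$\\
 3 & as in order 2, for each buyer separately & $p_{ij}$ independent of $j$\\
 4 & $s_{ij}=z_{ij}$ for all $i,j$ & any $p_{ij}$\\
 5 & $\sum_is_i=\sum_jz_j$ & one price function per agent
\end{tabular}
\end{center}

We call fourth-order allocations \emph{direct}. They are admissible in every order, after passing to cumulative bundles if $h=5$.

\subsection{Side-Payment Schemes}

The five schemes $r$ correspond to partitions $\T^r$ of $N$. We have $\T^{\mathrm{full}}=\{N\}$ and $\T^{\mathrm{sep}}=\{I,J\}$. The partition $\T^{\mathrm{buy}}$ consists of $I$ and singletons, $\T^{\mathrm{sell}}$ of $J$ and singletons, and $\T^{\mathrm{no}}$ of singletons only. Agents $k,l$ in the same block may make a side payment $q_{kl}=-q_{lk}$. The net payments $q_k=\sum_lq_{kl}$ sum to zero on each block $B$, and every vector with this property occurs: take $q_{kl}=(q_k-q_l)/|B|$.

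An \emph{assignment} in the market $\E_h^r$ consists of an allocation, prices and side payments that obey these rules. Its payoffs are
\[
 \pi_i=v_i(s_i)-p_i-q_i\quad(i\in I),\qquad \pi_j=p_j-v_j(z_j)-q_j\quad(j\in J).
\]
They sum to the \emph{welfare} $\sum_iv_i(s_i)-\sum_jv_j(z_j)$. We write $\E_h^r[C]$ for the market formed by a coalition $C$ alone, and define $w(C)$ as the largest welfare of a direct allocation of $C$. No other allocation does better. Indeed, $\sum_is_i=\sum_jz_j$ holds in every order, so matching requested units to offered units gives a direct allocation with the same cumulative bundles (as in \cite[Lemma~2.1]{BO}).

\subsection{Stability}

Fix $h$, $r$ and $\T$. Let $V(C)$ be the set of all $y\in\R^C$ for which some assignment in $\E_h^r[C]$ has $\pi(C\cap T)=y(C\cap T)$ for every $T\in\T$. By the previous paragraph,
\begin{equation}\label{eq:upper}
 y(C)\le w(C)\qquad\text{for all }y\in V(C).
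\end{equation}

\begin{definition}[$\T$-core]
A non-empty coalition $C$ \emph{blocks} $\rho\in\R^N$ if some $y\in V(C)$ has $y_k>\rho_k$ for all $k\in C$. The \emph{$\T$-core} $\CC^\T(\E_h^r)$ is the set of vectors in $V(N)$ that no coalition blocks.
\end{definition}

A group can share a gain equally, so $C$ blocks $\rho$ exactly if it has an assignment with $\pi(C\cap T)>\rho(C\cap T)$ for all $T\in\T$ that meet $C$. This is \cite[Definition~2.4]{GV}.\footnote{Sets $T$ disjoint from $C$ are tacitly ignored there, as in Definition~2.5 of that paper and in its observation that core vectors are non-negative.}

\section{Equivalences}\label{sec:equiv}

We need only one comparison between markets. A \emph{direct trade} of $C$ is an assignment in $\E_4^{\mathrm{no}}[C]$. It amounts to a direct allocation together with an arbitrary payment $t_{ij}\ge0$ from $i$ to $j$ for each pair with $z_{ij}\ne0$. Let $D(C)\subseteq\R^C$ be the set of payoff vectors of direct trades.

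\begin{lemma}\label{lem:average}
In each case of Theorem~\ref{thm:main}, $D(C)\subseteq V(C)$ for every coalition $C$.
\end{lemma}

\begin{proof}
Take a direct trade of $C$ with payoffs $y$ and cumulative prices $p_k$. It is admissible for $h=4$, and its cumulative form is admissible for $h=5$. For $h\le3$, keep the allocation and use the admissible prices $p'_{ij}(\omega)=\lambda_i|\omega|$, where
\[
 \lambda_i=\frac{p_i}{|s_i|}\quad\text{if }h=3,\qquad\qquad
 \lambda_i=\frac{\sum_{l\in C\cap I}p_l}{\sum_{l\in C\cap I}|s_l|}\quad\text{if }h\le2.
\]
A zero denominator forces a zero numerator, and we set $0/0=0$ throughout. Let $y'$ be the new payoffs. The total price is unchanged, so $y'-y$ sums to zero on each side. It also vanishes on a side that is not pooled, since this can only be the buyers' side for $h=3$. On a side within a block of $\T^r$, cancel $y'-y$ by side payments. On a side within a block of $\T$, it contributes nothing to the sum over any $C\cap T$. Hence $y\in V(C)$.
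\end{proof}

\section{Stable Solutions}\label{sec:stable}

The sets $V(C)$ now lie between $D(C)$ and the half-space \eqref{eq:upper}. The next lemma shows that the gap between these bounds does not affect the core.

\begin{lemma}\label{lem:squares}
Let $C$ be a coalition and let $x\in\R^C$ satisfy $x(C)=w(C)$. Then $x\in D(C)$, or there are a non-empty $B\subseteq C$ and $y\in D(B)$ with $y_k>x_k$ for all $k\in B$.
\end{lemma}

\begin{proof}
Fix a direct allocation of $C$ with welfare $w(C)$, and let $P$ be the set of pairs $(i,j)$ with $z_{ij}\ne0$. For payments $t\in\R_{\ge0}^P$, let $e_k=\pi_k-x_k$ be the surplus of agent $k$. The surpluses sum to zero. Choose $t$ to minimize $\sum_{k\in C}e_k^2$. A minimizer exists, because this function is continuous and the inequalities $e_j\ge t_{ij}-v_j(z_j)-x_j$ bound its sublevel sets. Its derivative in $t_{ij}$ is $2(e_j-e_i)$, so for all $(i,j)\in P$,
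\begin{equation}\label{eq:opt}
 e_i\le e_j,\qquad\text{with equality if }t_{ij}>0.
\end{equation}

Let $B=\{k\in C:e_k>0\}$. If $B$ is empty, then all surpluses are zero and $x\in D(C)$. Otherwise, keep only the deliveries and payments between members of $B$. By \eqref{eq:opt}, a buyer in $B$ has all their suppliers in $B$, and so keeps the same payoff. Again by \eqref{eq:opt}, a seller in $B$ has all their paying customers in $B$, and so receives the same money for a bundle that is no larger. As valuations are non-decreasing, every $k\in B$ obtains at least $x_k+e_k>x_k$.
\end{proof}

\begin{corollary}\label{cor:core}
If $D(C)\subseteq V(C)$ for every coalition $C$, then $\CC^\T(\E_h^r)=\Core(w)$.
\end{corollary}

\begin{proof}
Let $\rho\in\Core(w)$. By \eqref{eq:upper}, no coalition blocks $\rho$. This excludes the second alternative of Lemma~\ref{lem:squares} for $C=N$ and $x=\rho$. Thus $\rho\in D(N)\subseteq V(N)$, and $\rho$ is in the $\T$-core.

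Conversely, let $\rho$ be in the $\T$-core. Then $\rho(N)\le w(N)$ by \eqref{eq:upper}. Suppose that $\rho(C)<w(C)$ for some $C$, and apply Lemma~\ref{lem:squares} to $x_k=\rho_k+(w(C)-\rho(C))/|C|$. In the first alternative $C$ blocks $\rho$, and in the second $B$ does. This contradiction shows that $\rho\in\Core(w)$.
\end{proof}

Lemma~\ref{lem:average} and Corollary~\ref{cor:core} together prove Theorem~\ref{thm:main}.

\begin{remark}
We did not use the assumption in \cite[Section~2.3]{GV} that agents who trade nothing get zero in a core outcome. In our cases it follows. If $\rho\in\Core(w)$ is realized with an empty bundle for $k$, then $\rho(N\setminus\{k\})\ge w(N\setminus\{k\})\ge\rho(N)$ and $\rho_k\ge w(\{k\})=0$, so $\rho_k=0$.
\end{remark}

\section{Concluding Remarks}

Section~\ref{sec:stable} uses only two properties of the market rules: every coalition can imitate direct trade, and no coalition can distribute more than its maximum welfare. Any other pricing or transfer rules with these properties therefore have the core $\Core(w)$, which may be empty. The proof of Lemma~\ref{lem:squares} also shows that every welfare-maximizing direct allocation supports every vector in $\Core(w)$, with payments given by one non-negative least-squares problem.

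\appendix

\section{Joins of Arbitrary Partitions}\label{app:joins}

In this section, we prove Theorem~\ref{thm:joins}. A general join may connect two agents only through a third, and a deviating coalition may be unable to afford that third agent.

The hypotheses imply that $h\le3$ and that some side $Y$ lies in a block of $\T\vee\T^r$ without being pooled. If $h=3$, we can take $Y=J$. Let $X$ be the other side. The members of $Y$ cannot make side payments, as $Y$ is not pooled. Also $r\ne\mathrm{no}$, as the join differs from $\T$. Thus either $X=I$ and $r=\mathrm{buy}$, or $X=J$, $r=\mathrm{sell}$ and $h\le2$.

The side $Y$ meets at least two blocks of $\T$. Moreover, every block of $\T$ meets $X$, because a block contained in $Y$ would be a block of the join and would therefore contain $Y$.

\subsection{Two Blocks}

Let $\T=\{T_1,T_2\}$. By Corollary~\ref{cor:core}, it suffices to show that $D(C)\subseteq V(C)$. Take a direct trade of $C$ and keep its allocation. This fixes the total payoff, so we only have to reproduce the total payoff of one of $C\cap T_1$ and $C\cap T_2$. If both sets meet $X$, use zero prices and one side payment between them. Otherwise one of them, say $K$, is contained in $Y$. Give every item the price $\sum_{k\in K}p_k/n$, where $n$ is the number of units traded by members of $K$ and again $0/0=0$. This preserves the total payoff of $K$.

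\subsection{Counterexamples for Three or More Blocks}

Choose two members of $Y$ in different blocks and a member of $X$ in a third block. Let $X'$ be the rest of $X$, and let $\rho$ be $1$ on $X'$ and $0$ elsewhere. Both economies below have two item types $a$ and $b$. In each, the three chosen agents can generate welfare $1$, so $\rho\notin\Core(w)$. We show that $\rho$ is in the $\T$-core. Note that a blocking coalition $C$ needs an allocation with welfare greater than $m=\rho(C)=|C\cap X'|$.

\begin{example}[$r=\mathrm{buy}$, $h\le3$]\label{ex:buy}
Call the chosen agents $j_1,j_2$ and $i_0$. Seller $j_1$ owns one unit of $a$ and $|X'|$ units of $b$, seller $j_2$ owns one unit of $a$, and all other sellers own nothing. Let $v_{j_2}=0$. Let $v_{j_1}$ be $0$ on bundles without $a$, $2$ on $\{a\}$, and $3$ on all other bundles. Buyer $i_0$ has value $3$ for bundles with both units of $a$, and each other buyer has value $1$ for bundles containing $b$. All remaining values are zero. Giving each buyer in $X'$ one unit of $b$ at price zero realizes $\rho$.

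Suppose that $C$ blocks $\rho$. Welfare above $m$ requires that $i_0$ gets both units of $a$ and that $j_1$ sells exactly $\{a\}$. The welfare is then $1$, so $m=0$ and $i_0$ is the only buyer in $C$. Hence there are no side payments, and $j_1$ and $j_2$ each offer $\{a\}$ to $i_0$. Since $h\le3$, they receive the same price $t$, and $i_0$ pays $2t$. All other members of $C$ have payoff zero. The blocks of $j_1$ and $i_0$ both gain only if $t-2>0$ and $3-2t>0$, which is impossible.
\end{example}

\begin{example}[$r=\mathrm{sell}$, $h\le2$]
Call the chosen agents $i_1,i_2$ and $j_0$. Seller $j_0$ owns two units of $a$ and values each non-empty bundle at $3$. Each other seller owns one unit of $b$ and values it at $0$. Let
\[
 v_{i_2}(\omega)=\min\{\omega_a,1\},\qquad v_{i_1}(\omega)=\max\{3\min\{\omega_a,1\},\ \omega_b\},
\]
and let all other buyers have valuation zero. Selling all units of $b$ to $i_1$ at price $1$ each realizes $\rho$.

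Suppose that $C$ blocks $\rho$. Its welfare is at most $m$ if $j_0$ sells nothing, and at most $\max\{3,m\}-2$ otherwise. Welfare above $m$ thus requires that $m=0$ and that $i_1$ and $i_2$ get one unit of $a$ each. Then $j_0$ is the only seller in $C$, there are no side payments, and each of the two buyers requests the single bundle $\{a\}$. Since $h\le2$, they pay the same price $t$, and $j_0$ receives $2t$. All other members of $C$ have payoff zero. The blocks of $i_2$ and $j_0$ both gain only if $1-t>0$ and $2t-3>0$, which is impossible.
\end{example}

This completes the proof of Theorem~\ref{thm:joins}. A five-agent instance of Example~\ref{ex:buy} is given by $\T=\{\{i_0\},\{i_1,j_1\},\{i_2,j_2\}\}$, for which $\T\vee\T^{\mathrm{buy}}=\{N\}$.

\section{Further Equivalence Results}\label{app:other}

The per-unit prices of Section~\ref{sec:equiv} also give the payoff equivalences of \cite{GV}.

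\begin{proposition}[{\cite[Theorem~1.1]{GV}}]
Consider three families of markets: (i) all $h$, with $r\in\{\mathrm{full},\mathrm{sep}\}$; (ii) $h\in\{4,5\}$, with $r=\mathrm{buy}$; (iii) $h\in\{3,4,5\}$, with $r=\mathrm{sell}$. For each assignment with non-negative payoffs in one of these markets, every market of the same family has an assignment with the same cumulative bundles and payoffs.
\end{proposition}

\begin{proof}
Pass to a direct allocation with the same cumulative bundles. Use the prices $\lambda_{ij}|\omega|$, where $\lambda_{ij}$ is, respectively,
\[
 \text{(i)}\ \ \frac{\sum_{l\in J}(\pi_l+v_l(z_l))}{\sum_{l\in J}|z_l|},\qquad
 \text{(ii)}\ \ \frac{p_j}{|z_j|},\qquad
 \text{(iii)}\ \ \frac{p_i}{|s_i|}.
\]
A zero denominator again forces a zero numerator; in (i), this is because non-negative payoffs are all zero when nothing is traded. The prices are admissible throughout the family, in cumulative form for $h=5$. Without side payments, they reproduce the sellers' total payoff in (i), each seller's payoff in (ii), and each buyer's payoff in (iii). The welfare is unchanged, so both sides have the correct total. The permitted side payments then restore the individual payoffs.
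\end{proof}

\begin{proposition}[{\cite[Theorem~1.2]{GV}}]
If $\T$ is one of the five side-payment partitions and $\T^s=\T\vee\T^r$, then $\CC^\T(\E_h^r)=\CC^{\T^{\mathrm{no}}}(\E_h^s)$.
\end{proposition}

\begin{proof}
Fix $C$, and let $\Pi$ be the set of payoff vectors of $\E_h^{\mathrm{no}}[C]$. For a partition $\mathcal P$, let $L(\mathcal P)$ be the space of all $u\in\R^C$ with $u(C\cap B)=0$ for every $B\in\mathcal P$. The set $V(C)$ equals $\Pi+L(\T^r)+L(\T)$ for the first core and $\Pi+L(\T^s)$ for the second. Both $\T$ and $\T^r$ refine $\T^s$, and each block of $\T^s$ is a block of one of them. Therefore $L(\T^r)+L(\T)=L(\T^s)$, and the two cores are defined by the same sets.
\end{proof}

\end{document}
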